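# A Short Proof of a Corrected Complexity Bound for Strongly Monotone Variational Inequalities with a Separation Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sharifi Mokhtarian's analytic center method treats bounded, continuous, $\alpha$-strongly monotone variational inequalities over a convex body in the unit ball given by a separation oracle. Its complexity theorem is shown here to be false as stated. A short, self-contained argument proves the inequality of that theorem under an inscribed ball condition that the original proof uses tacitly. Without this condition, it proves the theorem at the cost of a factor $\alpha^2$ in the inequality. No factor $\alpha^\nu$ with $\nu<1$ suffices.

**Key words:** Variational inequalities, Strong monotonicity, Analytic center, Quadratic cuts, Separation oracle.

**Résumé**

La méthode de centres analytiques de Sharifi Mokhtarian traite les inéquations variationnelles bornées, continues et $\alpha$-fortement monotones sur un corps convexe de la boule unité donné par un oracle de séparation. On montre que son théorème de complexité est faux tel qu'énoncé. Une preuve courte établit l'inégalité de ce théorème sous une condition de boule inscrite, implicite dans la preuve originale. Sans cette condition, elle établit le théorème au prix d'un facteur $\alpha^2$. Aucun facteur $\alpha^\nu$ avec $\nu<1$ ne suffit.

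## 1 Introduction

This paper studies the algorithm of Sharifi Mokhtarian [9], which solves a strongly monotone variational inequality by placing linear and quadratic cuts through approximate analytic centers. The main result of [9], Theorem 4.3, asserts that an $\epsilon$-solution is found once the inequality $\rho^4\le R_k$ fails. Here $\rho$ is the radius of the largest feasible ball within distance $\sqrt\epsilon$ of the solution, and $R_k$ is the explicit quantity (3) below. **That assertion is false, so it cannot be proved as stated.** Its proof treats this ball as if it survived the quadratic cuts. The following will be proved under the assumptions of [9], which are listed in Section 2.

- The inequality $\rho^4\le R_k$ holds whenever the current set of localization contains a ball of radius $\rho$, or merely one of radius $\rho^2/4$.
- With no additional hypothesis, an $\epsilon$-solution is found once $\alpha^2\epsilon\rho^2>R_k$, and hence once $\alpha^2\rho^4>R_k$. The algorithm and $R_k$ are unchanged. In particular, the original assertion is true when $\rho\le\alpha\sqrt\epsilon$.
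- For every $\nu<1$, the condition $\alpha^\nu\rho^4>R_k$ does not guarantee an $\epsilon$-solution.

The potential function analysis of analytic center methods used here goes back to Nesterov [7] and to Goffin, Luo, and Ye [1]. Goffin and Vial [2] give direct proofs based on properties of the logarithm. Quadratic cuts were analyzed by Luo and Sun [4], by Sharifi Mokhtarian and Goffin [10] and, for strongly monotone problems with explicit constraints, by Lüthi and Büeler [5]. The proof in [9] imports an updating theorem for each kind of cut from [7] and [10], one of them with an implicitly defined parameter, and a potential estimate from [4]. Here the two updating theorems are replaced by a single inequality, Lemma 3.1, and no result of those papers is assumed.

Several ingredients are classical. Lemma 3.1 rests on the lower bound for self-concordant functions [8, Theorem 4.1.7], derived by factoring along a line as in Güler [3]. The determinant estimate in Lemma 4.1 is Nesterov's [7], in the form used in [9]. The midpoint estimate in Lemma 4.2 is the usual strong convexity of a ball. The counterexample is a smoothed version of the worst-case function of nonsmooth optimization [6], [8, Section 3.2.1].

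The closed Euclidean ball with center $x$ and radius $r$ will be written $B(x,r)$. For a positive definite matrix $H$, put $\|u\|_H=\langle u,Hu\rangle^{1/2}$ and $\|u\|_H^*=\langle u,H^{-1}u\rangle^{1/2}$. The symbol $\succeq$ denotes the positive semidefinite order.

## 2 Problem Formulation and Basic Definitions

Let $\Omega^0=B(0,1)\subset\mathsf R^m$, and let $\Gamma\subset\Omega^0$ be closed and convex with nonempty interior. Let $T:\Omega^0\to\mathsf R^m$ be continuous and satisfy, for some $0<\alpha\le1$,

$$\|T(y)\|\le 1,\qquad \langle T(x)-T(y),x-y\rangle\ge\alpha\|x-y\|^2\qquad\forall x,y\in\Omega^0 .$$

Denote by $y^*$ the unique point of $\Gamma$ with $\langle T(y^*),y-y^*\rangle\ge0$ for all $y\in\Gamma$. Given $x\in\Omega^0$, the separation oracle either confirms that $x\in\Gamma$ or returns a unit vector $a$ with $\langle a,y-x\rangle\le0$ for all $y\in\Gamma$.

**Definition 2.1** *An $\epsilon$-solution is a point $x\in\Gamma$ with $\|x-y^*\|^2\le\epsilon$. The radius of the largest ball in $\Gamma\cap B(y^*,\sqrt\epsilon)$ is denoted by $\rho$.*

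Thus $0<\rho\le\min\{1,\sqrt\epsilon\}$. It will be assumed that $0<\epsilon\le4$, since increasing $\epsilon$ beyond $4$ changes neither $\rho$ nor the set of $\epsilon$-solutions.

Strong monotonicity gives

$$\langle T(x),y^*-x\rangle+\alpha\|y^*-x\|^2\le\langle T(y^*),y^*-x\rangle\le0\qquad\forall x\in\Gamma. \tag{1}$$

For a compact set $G\supset\Gamma$, let $g_p(G,x)=\max_{y\in G}\langle T(x),x-y\rangle$. By (1), a point $x\in\Gamma$ with $g_p(G,x)\le\alpha\epsilon$ is an $\epsilon$-solution.

## 3 Analytic Center

Let $\Omega=\{y: s_j(y)\ge0,\ j=0,\dots,n\}$, where $s_0(y)=1-\|y\|^2$ and each slack $s_j$ is a concave polynomial of degree at most two. Suppose that the set $\Omega_{int}$, on which all slacks are positive, is nonempty. On this set define

$$S(y)=\prod_{j=0}^n s_j(y),\qquad \phi(y)=-\ln S(y),\qquad H(\Omega,y)=\phi''(y)=\sum_{j=0}^n\left(\frac{s_j'(y)s_j'(y)^T}{s_j(y)^2}-\frac{s_j''(y)}{s_j(y)}\right).$$

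The unique minimizer of the potential $\phi$ is the analytic center. A point $x\in\Omega_{int}$ is a $\theta$-center if $\|\phi'(x)\|^*_{H(\Omega,x)}\le\theta$. Multiplying a slack by a positive constant affects neither notion.

**Lemma 3.1** *Let $x$ be a $\theta$-center of $\Omega$ with $\theta\le1/5$. Then*

$$\|y-x\|_{H(\Omega,x)}\,S(y)\le\sqrt2\,S(x)\qquad\forall y\in\Omega_{int}.$$

**Proof.** Put $h=y-x$, $t=\|h\|_{H(\Omega,x)}$ and $\psi(\tau)=\phi(x+\tau h)$. A concave polynomial in $\tau$ of degree at most two that is positive at $0$ has only real roots. Hence

$$S(x+\tau h)=S(x)\prod_i(1+\lambda_i\tau)$$

with real $\lambda_i$. Every factor is positive on $[0,1]$, because $S$ does not vanish between $x$ and $y$. Since $\sum_i\lambda_i^2=\psi''(0)=t^2$, each $\lambda_i$ is at most $t$, and so

$$\psi''(\tau)=\sum_i\frac{\lambda_i^2}{(1+\lambda_i\tau)^2}\ge\frac{t^2}{(1+t\tau)^2},\qquad 0\le\tau\le1 .$$

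Also $\psi'(0)=\langle\phi'(x),h\rangle\ge-t/5$. Integrating twice gives $\psi(1)-\psi(0)\ge\frac45t-\ln(1+t)$. Therefore

$$t\,\frac{S(y)}{S(x)}\le te^{-4t/5}+t^2e^{-4t/5}\le\frac5{4e}+\frac{25}{4e^2}<\sqrt2 ,$$

where the two terms have been maximized separately. □

## 4 Algorithm and Its Convergence

The method of [9] is recalled first. It maintains an outer approximation $\Gamma^k$ of $\Gamma$ and a set of localization $\Omega^k$. Of the $k$ cuts that define $\Omega^k$, $k_l$ are linear and $k_q$ are quadratic.

**Algorithm**

**0.** Fix $0<\theta<(\sqrt2-1)^2$. Start from $k=0$, $y^0=0$ and $\Gamma^0=\Omega^0$.

**1.** Call the oracle at $y^k$.

- If it returns a vector $a_k$, obtain $\Gamma^{k+1}$ and $\Omega^{k+1}$ by adding the linear cut $\langle a_k,y-y^k\rangle\le0$ to $\Gamma^k$ and $\Omega^k$.
- If $y^k\in\Gamma$ and $g_p(\Gamma^k,y^k)\le\alpha\epsilon$, stop.
- Otherwise keep $\Gamma^{k+1}=\Gamma^k$, and obtain $\Omega^{k+1}$ by adding to $\Omega^k$ the quadratic cut $\langle T(y^k),y-y^k\rangle+\alpha\|y-y^k\|^2\le0$.

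**2.** Increase $k$ by one, let $y^k$ be any $\theta$-center of $\Omega^k$, and return to Step 1.

Since $\Gamma\subset\Gamma^k$, the algorithm can stop only at an $\epsilon$-solution. If a quadratic cut is made at $y^j$, then $T(y^j)\neq0$, because the stopping test failed. After division by $\|T(y^j)\|$, its slack has the same form as that of a linear cut:

$$s_{j+1}(y)=\langle a_j,y^j-y\rangle-\beta_j\|y-y^j\|^2,\qquad\|a_j\|=1. \tag{2}$$

Here $\beta_j=0$ for a linear cut and $\beta_j=\alpha/\|T(y^j)\|\ge\alpha$ for a quadratic one. The point $y^j-\tau a_j$ lies in $\Omega^{j+1}_{int}$ for small $\tau>0$, so Step 2 is well defined. Completing the square shows that a quadratic cut is a ball $B(o_j,b_j)$, with

$$b_j=\frac1{2\beta_j}\le\frac1{2\alpha},\qquad s_{j+1}(y)=\frac{b_j^2-\|y-o_j\|^2}{2b_j}.$$

The quantity that appears in [9, Theorem 4.3] is

$$R_k=4\left[\frac{18(1+\ln k_q)}{\alpha k_q}\right]^{\frac{k_q}{k+1}}L^{\frac{k_l}{k+1}}\,e^{-2\zeta(\theta)\frac k{k+1}},\qquad L=\frac{m\ln\left(1+\frac{k_l}{8m}\right)}{k_l\ln(9/8)}. \tag{3}$$

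Throughout, a factor with exponent zero is read as $1$. The constant $\zeta(\theta)$ is the smaller of

$$\inf_{v>0}\left\{(1-\theta)v-\ln(1+v)-\ln\left(1+\sqrt{1+v^2}\right)\right\}\quad\text{and}\quad c(\theta)=2-\sqrt2+\frac{\ln2}2+\ln\left((\sqrt2-1)^2-\theta\right).$$

All that is needed about it is that it is finite and that

$$e^{-2\zeta(\theta)}\ge e^{-2c(0)}=\frac{e^{2\sqrt2-4}}{2(\sqrt2-1)^4}>5 . \tag{4}$$

The first lemma bounds the product $S_k=s_0s_1\cdots s_k$ from above.

**Lemma 4.1** *For $k\ge1$ and $y\in\Omega^k_{int}$,*

$$4S_k(y)^2\le\left(\frac{2e}{\alpha k_q}\right)^{k_q}L^{k_l}.$$

**Proof.** Let $H_j=H(\Omega^j,y^j)$ and $r_j=\|a_j\|^*_{H_j}$. For either kind of cut, (2) gives $s_{j+1}(y)\le r_j\|y-y^j\|_{H_j}$. Since $\theta<1/5$, Lemma 3.1 yields

$$S_{j+1}(y)^2\le2r_j^2\,S_j(y^j)^2\qquad\forall y\in\Omega^{j+1}_{int}.$$

At the first step, $H_0=2I$, so $2r_0^2=1$, and $S_1(y)\le(1-\|y\|^2)\|y\|\le\frac12$. By induction,

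$$4S_k(y)^2\le\prod_{j=0}^{k-1}2r_j^2\qquad\forall y\in\Omega^k_{int}. \tag{5}$$

Every slack is at most $2$ on $\Omega^0$. Hence $H_j$ receives at least $2I$ from $s_0$, at least $\alpha I$ from each earlier quadratic cut, and at least $\frac14aa^T$ from each earlier linear cut with normal $a$.

At the $i$-th quadratic cut, therefore, $H_j\succeq\alpha iI$ and $r_j^2\le1/(\alpha i)$. The factors of (5) that belong to quadratic cuts have product at most

$$\frac{(2/\alpha)^{k_q}}{k_q!}\le\left(\frac{2e}{\alpha k_q}\right)^{k_q}.$$

Let $\bar a_1,\dots,\bar a_{k_l}$ be the normals of the linear cuts, in order, and put

$$A_0=2I,\qquad A_i=A_{i-1}+\tfrac14\bar a_i\bar a_i^T,\qquad w_i=\bar a_i^TA_{i-1}^{-1}\bar a_i\le\tfrac12 .$$

At the $i$-th linear cut, $H_j\succeq A_{i-1}$, so $r_j^2\le w_i$. Moreover $\det A_i=(1+w_i/4)\det A_{i-1}$. Concavity of the logarithm then gives

$$\ln(9/8)\sum_{i}2w_i\le\sum_{i}\ln\left(1+\frac{w_i}4\right)=\ln\det\frac{A_{k_l}}2\le m\ln\frac{\operatorname{Trace}A_{k_l}}{2m}=m\ln\left(1+\frac{k_l}{8m}\right).$$

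The numbers $2w_i$ thus have arithmetic mean at most $L$, and hence product at most $L^{k_l}$. □

The second lemma supplies the step missing from [9]. It finds a ball that does survive all the cuts.

**Lemma 4.2** *Suppose that $k_q=0$, or that the last quadratic cut of $\Omega^k$ was made at a point $z$ that is not an $\epsilon$-solution. Then $\Omega^k$ contains a ball of radius $\alpha\sqrt\epsilon\,\rho/4$.*

**Proof.** Put $\delta=\alpha\sqrt\epsilon/4\le\frac12$, and let $D\subset\Gamma\cap B(y^*,\sqrt\epsilon)$ be a ball of radius $\rho$. If $k_q=0$, then $D\subset\Gamma\subset\Omega^k$ and the claim follows.

Otherwise $z\in\Gamma$ and $\|z-y^*\|^2>\epsilon$. Every quadratic cut $B(o,b)$ contains $y^*$, by (1). It also contains $z$, which satisfies its own cut and all earlier ones. By the parallelogram law, the midpoint $\bar y=(z+y^*)/2$ satisfies $\|\bar y-o\|^2\le b^2-\epsilon/4$. Hence

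$$b-\|\bar y-o\|\ge\frac{b^2-\|\bar y-o\|^2}{2b}\ge\frac\epsilon{8b}\ge\frac{\alpha\epsilon}4=\delta\sqrt\epsilon .$$

Consider the ball $\bar y+\delta(D-y^*)$, of radius $\delta\rho$. It lies in $B(\bar y,\delta\sqrt\epsilon)$, and therefore in every quadratic cut. Its points are the convex combinations $\frac12z+(\frac12-\delta)y^*+\delta x$ with $x\in D$. It therefore lies in $\Gamma$, and so in $\Omega^0$ and in every linear cut. □

The two lemmas together give the main result.

**Theorem 4.1** *Under the assumptions of Section 2, suppose that the algorithm has made $k\ge1$ cuts.*

*(i) If $\Omega^k$ contains a ball of radius $\sigma>0$, then $16\sigma^2\le R_k$. In particular, $\rho^4\le R_k$ whenever $\Omega^k$ contains a ball of radius $\rho^2/4$.*

*(ii) If the inequality*

$$\alpha^2\epsilon\rho^2\le R_k \tag{6}$$

*is violated, then $k_q\ge1$ and the point at which the last quadratic cut was made is an $\epsilon$-solution. This is the case if $\alpha^2\rho^4>R_k$. It is also the case if $\rho^4>R_k$ and $\rho\le\alpha\sqrt\epsilon$.*

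**Proof.** Let $B(x,\sigma)\subset\Omega^k$. Then $s_0(x)\ge1-\|x\|\ge\sigma$, and every linear slack at $x$ is at least $\sigma$. The slack of a quadratic cut $B(o,b)$ is at least $(b-\|x-o\|)/2\ge\sigma/2$. Lemma 4.1 now gives

$$4\sigma^{2(k+1)}\le\left(\frac{8e}{\alpha k_q}\right)^{k_q}L^{k_l}. \tag{7}$$

Multiplying by $4^k$, and using (4) together with $32e<18\cdot5$, one obtains

$$(4\sigma^2)^{k+1}\le\left(\frac{32e}{\alpha k_q}\right)^{k_q}(4L)^{k_l}\le\left(\frac{R_k}4\right)^{k+1}.$$

This proves (i).

If the conclusion of (ii) fails, Lemma 4.2 allows the choice $\sigma=\alpha\sqrt\epsilon\,\rho/4$ in (i), which gives (6). The last two statements of (ii) hold because $\alpha^2\rho^4\le\alpha^2\epsilon\rho^2$ always, and $\rho^4\le\alpha^2\epsilon\rho^2$ when $\rho\le\alpha\sqrt\epsilon$. □

**Remark.** By (7) and the arithmetic–geometric mean inequality, $(k+1)\sigma^2\le\frac14+8e/\alpha+k_lL$. An $\epsilon$-solution has therefore been generated as soon as

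$$k+1>\frac{16}{\alpha^2\epsilon\rho^2}\left(\frac{22}\alpha+9m\ln\left(1+\frac k{8m}\right)\right).$$

This bounds the number of cuts needed to reach an $\epsilon$-solution. Nothing is claimed about when the test on $g_p$ first succeeds. □

## 5 A Counterexample

The proof in [9] begins by bounding the minimum potential of $\Omega^k$ by $(k+1)\ln(2/\rho^2)$, on the ground that $\Gamma$ contains a ball of radius $\rho$. Whenever this bound is valid, Lemma 4.1 gives $\rho^4\le R_k$ at once, since the normalization (2) can only increase the slacks. However, the ball need not lie in $\Omega^k$. For example, if $T(y)=\alpha(y-y^*)$, then $y^*$ is on the boundary of every quadratic cut. The case $\nu=0$ of the next theorem shows that the statement of [9, Theorem 4.3] fails along with its proof.

**Theorem 5.1** *Fix $0<\theta<(\sqrt2-1)^2$ and $0\le\nu<1$, and let $\epsilon=1/32$. For all large $N$ there is a problem in dimension $m=2N$ that satisfies the assumptions of Section 2 and has the following property. The algorithm, run with exact analytic centers, makes $N$ quadratic cuts and $\alpha^\nu\rho^4>R_N$, but none of $y^0,\dots,y^N$ is an $\epsilon$-solution.*

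**Proof.** Let $N\ge4$ and $\Gamma=\Omega^0$. Let $\pi$ be the Euclidean projection onto the simplex $\{v\ge0:\sum_iv_i=1\}$. Define a point $u$ of the simplex, a number $\alpha$ and a point $y^*$ by

$$u_i=\frac{2(m+1-i)}{m(m+1)},\qquad\alpha=\|u\|,\qquad y^*=\frac u{2\alpha}.$$

Then $\|y^*\|=\frac12$ and $1/m\le\alpha^2\le u_1\le\frac14$. Choose $K>0$ with $K(y_i^*-y_{i+1}^*)\ge1$ for all $i<m$, and put

$$T(y)=\alpha y-\tfrac12\,\pi\bigl(u+K(y^*-y)\bigr).$$

Since $\pi$ is continuous and monotone, $T$ is continuous and $\alpha$-strongly monotone. On $\Omega^0$ one has $\|T(y)\|\le\alpha+\frac12\le1$. Also $T(y^*)=0$, so $y^*$ is the solution. Finally $B(y^*,\sqrt\epsilon)\subset\Gamma$, so $\rho^4=\epsilon^2=2^{-10}$.

Let $E_j$ be the span of the first $j$ coordinate vectors, with $E_0=\{0\}$. No point $y\in E_N$ is an $\epsilon$-solution, because

$$\|y-y^*\|^2\ge\frac14\cdot\frac{1^2+\dots+N^2}{1^2+\dots+(2N)^2}=\frac{N+1}{8(4N+1)}>\frac1{32}.$$

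Next, $T$ maps $E_j\cap\Omega^0$ into $E_{j+1}$ for $j<m$. Indeed, let $y\in E_j$ and $v=u+K(y^*-y)$. The choice of $K$ gives $v_{j+1}\ge v_i+1$ for all $i>j+1$. The projection has the form $\pi(v)_i=\max\{v_i-\gamma,0\}$ for a scalar $\gamma$. Thus $\pi(v)_i>0$ for such an $i$ would force $\pi(v)_{j+1}>1$, which is impossible.

It now follows by induction that $y^j\in E_j$ for $j\le N$. Suppose that this holds up to an index $j<N$. Then $y^j$ is feasible and is not an $\epsilon$-solution, so a quadratic cut is made at $y^j$. All the vectors $y^i$ and $T(y^i)$ with $i\le j$ lie in $E_{j+1}$. The reflection in $E_{j+1}$ therefore preserves every slack of $\Omega^{j+1}$, and so fixes its unique analytic center $y^{j+1}$. Hence $y^{j+1}\in E_{j+1}$.

Thus none of $y^0,\dots,y^N$ is an $\epsilon$-solution, and at $k=N$ one has $k_q=N$ and $k_l=0$. Since $\alpha\ge(2N)^{-1/2}$,

$$R_N=4\left[\frac{18e^{-2\zeta(\theta)}(1+\ln N)}{\alpha N}\right]^{\frac N{N+1}}=O\left(\frac{\ln N}{\sqrt N}\right),\qquad\alpha^\nu\rho^4\ge2^{-10}(2N)^{-\nu/2}.$$

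As $\nu<1$, the second quantity exceeds the first for large $N$. □

**Remark.** The reflection argument applies equally to any rule for computing $\theta$-centers that commutes with orthogonal transformations, so the failure is not caused by exact centering. By Theorems 4.1 and 5.1, the condition $\alpha^\nu\rho^4>R_k$ guarantees an $\epsilon$-solution for $\nu\ge2$ and does not for $\nu<1$. The range $1\le\nu<2$ is not settled here. □

## References

[1] J.L. Goffin, Z.Q. Luo and Y. Ye, "Complexity analysis of an interior cutting plane method for convex feasibility problems", *SIAM Journal on Optimization*, 6, 638–652 (1996).

[2] J.L. Goffin and J.P. Vial, "Convex nondifferentiable optimization: a survey focused on the analytic center cutting plane method", *Optimization Methods and Software*, 17, 805–867 (2002).

[3] O. Güler, "Hyperbolic polynomials and interior point methods for convex programming", *Mathematics of Operations Research*, 22, 350–377 (1997).

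[4] Z.Q. Luo and J. Sun, "An analytic center based column generation algorithm for convex quadratic feasibility problems", *SIAM Journal on Optimization*, 9, 217–235 (1998).

[5] H.J. Lüthi and B. Büeler, "The analytic center quadratic cut method for strongly monotone variational inequality problems", *SIAM Journal on Optimization*, 10, 415–426 (2000).

[6] A.S. Nemirovski and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley (1983).

[7] Yu. Nesterov, "Complexity estimates of some cutting plane methods based on the analytic barrier", *Mathematical Programming*, 69, 149–176 (1995).

[8] Yu. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*, Kluwer (2004).

[9] F. Sharifi Mokhtarian, "Strongly monotone variational inequalities with constraints given by a separation oracle", *Les Cahiers du GERAD*, G–2001–26 (2001).

[10] F. Sharifi Mokhtarian and J.L. Goffin, "An analytic center quadratic cut method for the convex quadratic feasibility problem", *Mathematical Programming*, 93, 305–325 (2002).
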